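\documentclass[a4paper]{amsart}
\usepackage{amssymb,braket}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\poly}{poly}

\title{Ancilla-free quantum state preparation for weighted \MakeLowercase{d}-DNNF}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A state described by a weighted d-DNNF $D$ can be prepared with $O(|D|)$ gates, but the known circuit needs ancillas for every internal gate of $D$. We ask whether the $n$ qubits of the state itself suffice. Using $CX$ and arbitrary single-qubit gates, and no ancillas, we prepare every such state exactly with $|D|^{O(\log n)}$ gates. The size is polynomial if $D$ is a decision-DNNF or if $|D|=O(n)$, and it is $O(n|F|)$ for a weighted FBDD $F$. For d-DNNF of bounded Strahler number, including unambiguous FBDD, it is $\poly(|D|)\log(1/\varepsilon)$ at error $\varepsilon$. For arbitrary weighted d-DNNF we reach polynomial size with borrowed (uninitialized) qubits. Whether those can be avoided as well is left open.
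\end{abstract}

\maketitle

\section{Introduction}
A succinct description of a quantum state is most useful if the state can be prepared from it on a device that is just large enough to hold the state. Hegeman, Lee and Laarman \cite{HLL} prepare the state of a weighted d-DNNF $D$ with $O(|D|)$ gates, extending a result of Tanaka, Yamasaki and Murao \cite{TYM} on free binary decision diagrams (FBDD). Both constructions allocate ancillas for every internal node of the description. A description of a hundred-qubit state with a million nodes thus calls for a million qubits or more. We ask what can be done with no ancillas at all.

We show that every weighted d-DNNF state on $n$ qubits has an exact ancilla-free circuit of size $|D|^{O(\log n)}$. Polynomial size suffices for weighted decision-DNNF, the language produced by top-down knowledge compilers and model counters \cite{BLRS}. It also suffices for weighted FBDD, for all weighted d-DNNF of size $O(n)$, and, up to exponentially small error, for weighted unambiguous FBDD. We know of no earlier ancilla-free polynomial bound for any of these classes. The earlier bounds we know of require a fixed variable order or tree, or grow with the number of paths in the diagram, which can be exponential (Section~\ref{sec:related}).

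We do not obtain ancilla-free circuits of polynomial size for all weighted d-DNNF. For the full language we show that polynomial size needs no \emph{initialized} ancillas: it is enough to borrow $|D|$ qubits in an arbitrary state. Our circuits have more gates than that of \cite{HLL}, and we make no claim about depth.

\subsection*{Structure of the paper}
The definitions are in Section~\ref{sec:defs} and the results in Section~\ref{sec:results}, followed by a sketch of the method in Section~\ref{sec:overview}. Sections~\ref{sec:alg} and~\ref{sec:correct} reduce state preparation to evaluating Boolean functions that we call guards. Section~\ref{sec:remove} removes the workspace of this evaluation, and Section~\ref{sec:complexity} bounds its cost. Section~\ref{sec:related} covers related work.

\section{Definitions}\label{sec:defs}
\subsection{Weighted d-DNNF}
We follow \cite{HLL}. A \emph{weighted d-DNNF} is an arithmetic circuit whose leaves are Boolean literals and whose other gates are products $\prod_i c_i$ and sums $\sum_i w_ic_i$ with nonzero complex weights. Write $\var(g)$ for the set of variables below a gate $g$. A \emph{model} of $g$ is an assignment $x$ with $g(x)\neq0$, and the \emph{support} of $g$ is the indicator function of its models. The children of a product must have disjoint variable sets (\emph{decomposability}). No two children of a sum may have a common model (\emph{determinism}).

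The size $|D|$ counts gates and wires. The state of $D$ is the unit vector $\psi(D)$ obtained by normalizing $\sum_xD(x)\ket x$. In the main results $x$ ranges over assignments to the $n\geq2$ variables of $D$. In the proofs we also allow variables that $D$ does not mention. Logarithms are to base 2.

We may assume that $D$ is \emph{binary}: every sum and product has two children. We write $s=O(|D|)$ for its number of gates, leaves included. Fixing some variables yields a constant or, up to a scalar, a binary weighted d-DNNF with at most $s$ gates. Neither operation affects the hypotheses of our theorems on sums (Appendix~\ref{app:binary}).

\subsection{Certificates}
A \emph{certificate} of $g$ is obtained by descending from $g$, taking both children of each product and one child of each sum. By decomposability it is a tree whose literals have distinct variables. By determinism, $g(x)\neq0$ if and only if $x$ satisfies the literals of some certificate. That certificate is then unique, and $g(x)$ is the product of its weights \cite{HLL}. We denote it by $T_g(x)$, or by $T(x)$ if $g$ is the output.

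Consider a path from a gate $u$ down to a gate $g$. At each product on the path, the child off the path shares no variable with $g$. This gives the following.

\begin{fact}[Exchange]\label{fact:exchange}
If $u$ is an ancestor of $g$, every certificate of $g$ extends to a certificate of $u$. In a certificate of $u$ that contains $g$, the variables of $g$ occur only below $g$, and the subtree at $g$ may be replaced by any other certificate of $g$.
\end{fact}

For a certificate $\tau$, let $\chi(\tau)$ be the product state with $\ket1$ for each positive literal of $\tau$, $\ket0$ for each negative one, and $\ket+$ elsewhere.

\subsection{Sublanguages}
A binary sum is a \emph{decision gate} if some variable is $0$ in all models of one child and $1$ in all models of the other. A weighted \emph{decision-DNNF} is a weighted d-DNNF all of whose non-unary sums are decision gates. This includes the usual syntactic definition.

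A weighted \emph{FBDD} $F$ is a rooted acyclic graph with one sink, in which each other node tests a variable and has a complex-weighted edge for each outcome. No path tests a variable twice. The value $F(x)$ is the product of the weights on the path taken by $x$. We assume $F\neq0$ and define $|F|$ and $\psi(F)$ as before.

The \emph{Strahler number} of a literal is $0$. That of a sum is the maximum over its children. That of a product is the maximum over its children, plus one if the maximum is attained more than once. An \emph{unambiguous FBDD} is a nondeterministic read-once branching program with at most one accepting path per input \cite{ACMS}. With weights, it is a weighted d-DNNF in which every product is binary and has a literal child. Its Strahler number is therefore at most $1$.

\subsection{Quantum circuits}\label{sec:qc}
Circuits consist of $CX$ and arbitrary single-qubit gates. A \emph{clean} ancilla starts and ends in $\ket0$. A \emph{borrowed} ancilla starts in an arbitrary state and must be returned to it. A circuit is \emph{ancilla-free} if it has neither kind. Errors are measured in the Euclidean norm. An \emph{oracle} for a Boolean function $f$ maps $\ket{x,b}$ to $\ket{x,b\oplus f(x)}$.

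We use four facts from \cite{Barenco}.
\begin{itemize}
\item Adding a control to a circuit multiplies its size by a constant.
\item An $SU(2)$ gate with $k$ controls takes $O(k+1)$ gates and no ancillas.
\item An $X$ gate with $k$ controls takes $O(k+1)$ gates and one ancilla.
\item Every $W\in SU(2)$ equals $W_1XW_2XW_3$ with $W_i\in SU(2)$ and $W_1W_2W_3=I$.
\end{itemize}
Also, every $n$-qubit state has an ancilla-free circuit of size $O(2^n)$ \cite{MVBS}.

Fix a set $Y$ of qubits and some $y\in Y$. Let $\Lambda(W)$ apply $W$ to $y$ if all other qubits of $Y$ are $0$, and let $\ket{e_y}$ be the basis state with a single $1$ at $y$. Suppose a circuit $V$ on $Y$ satisfies $V\ket0=p$ and $V\ket{e_y}=q$. Then the \emph{two-level rotation} $V\Lambda(W)V^\dagger$ acts as $W$ in the basis $p,q$ and fixes every vector orthogonal to both.

\section{Main results}\label{sec:results}
The first result holds for the whole language.

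\begin{theorem}\label{thm:general}
Let $D$ be a weighted d-DNNF on $n$ variables, let $m\geq0$, and put
\[
\lambda=\log\min\bigl\{n,\ \lceil |D|/(n+m)\rceil\bigr\}.
\]
Then $\psi(D)$ is computed exactly by a circuit with $|D|^{O(1+\lambda)}$ gates, no clean ancillas, and $m$ borrowed ancillas.
\end{theorem}

Taking $m=0$, or letting each of $k$ copies borrow the qubits of the others, gives:

\begin{corollary}
For every weighted d-DNNF $D$ there are exact ancilla-free circuits
\begin{enumerate}
\item for $\psi(D)$, of size $|D|^{O(\log n)}$;
\item for $\psi(D)$, of size $\poly(n)$, if $|D|=O(n)$;
\item for $\psi(D)^{\otimes k}$, of size $k\poly(|D|)$, if $k\geq|D|/n$.
\end{enumerate}
\end{corollary}

For the following sublanguages, polynomial size needs no relation between $|D|$ and $n$.

\begin{theorem}\label{thm:decision}
The state of a weighted decision-DNNF $D$ has an exact ancilla-free circuit of size $O(|D|^4\log|D|)$. The state of a weighted FBDD $F$ on $n$ variables has one of size $O(n|F|)$.
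\end{theorem}

\begin{theorem}\label{thm:strahler}
Let $D$ be a weighted d-DNNF in which every sum is a decision gate or has Strahler number at most $h$. For $0<\varepsilon\leq1/2$, there is an ancilla-free circuit of size $|D|^{O(h+1)}\log(1/\varepsilon)$ that computes $\psi(D)$ with error at most $\varepsilon$.
\end{theorem}

The proofs are constructive. Up to complex arithmetic, in the sense of \cite{HLL}, the exact circuits can be written down in time polynomial in the stated size bounds.

\section{Construction overview}\label{sec:overview}
The circuit of \cite{HLL} writes a certificate on ancillas and erases it afterwards. We never write it down, since a model already determines its certificate.

Give each sum a default child, and start in the product state of the certificate that always takes the default. Visit the sums from the output downwards. At a sum $g$, rotate the qubits $\var(g)$ from the default pattern of one child towards that of the other. After every step the state is a superposition of models of $D$.

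A model may display one of these patterns although $g$ is not in its certificate, and such a model must be left alone. The rotation therefore needs a control, which we call a guard.

\begin{example}
Let $D=\overline{x_1}\,g+x_1\overline{x_2}$ with $g=\overline{x_2}+x_2$, and let left children be the defaults. We start in $\ket{00}$. The rotation at the output gives $\sqrt{2/3}\ket{00}+\sqrt{1/3}\ket{10}$. The rotation at $g$ sends the second qubit from $\ket0$ to $\ket+$. Both terms display the pattern $x_2=0$, but only the first has $g$ in its certificate. With the guard $\overline{x_1}$ we obtain $(\ket{00}+\ket{01}+\ket{10})/\sqrt3=\psi(D)$.
\end{example}

Evaluating a guard takes workspace, say $a$ clean ancillas. To remove them, cut the state into $2^{a+1}$ slices by fixing $a+1$ variables. Within one slice the fixed qubits are free to serve as workspace. The slices are orthogonal, so two-level rotations can assemble them one at a time. The cost is a factor $O(2^a)$, and the remaining task is to evaluate guards with very few clean ancillas.

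\section{The state preparation algorithm}\label{sec:alg}
Let $D$ be binary, and let $\|g\|^2$ be the average of $|g(x)|^2$ over all $x$. It equals $1/2$ at a literal, $\|a\|^2\|b\|^2$ at a product $ab$, and $\sum_i|w_i|^2\|c_i\|^2$ at a sum $g=w_0c_0+w_1c_1$. As in \cite{HLL}, give the wires of this sum the normalized weights $u_i=w_i\|c_i\|/\|g\|$.

Let $u(\tau)$ be the product of the normalized weights in a certificate $\tau$ of $D$. The norms telescope, so $u(\tau)=D(x)\,2^{-k/2}/\|D\|$ if $\tau=T(x)$ has $k$ literals. Hence
\begin{equation}\label{eq:state}
\psi(D)=\sum_\tau u(\tau)\chi(\tau).
\end{equation}

\begin{definition}
A \emph{guard} for a sum $g$ is a Boolean function $\kappa_g$ of the variables outside $\var(g)$ such that, for every common model $x$ of $D$ and $g$,
\[
\kappa_g(x)=1\iff g\in T(x).
\]
\end{definition}

Call $c_0$ the \emph{default} child of each sum. The default certificate of a gate is the one that takes only default children. For a sum $g$, let $\chi_0,\chi_1$ be the product states on $\var(g)$ of the default certificates of $c_0,c_1$.

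By determinism these two certificates have no common model, so some variable $y$ occurs in them with opposite signs. There is thus a circuit $V$ on $\var(g)$ of size $O(n)$ with $V\ket0=\chi_0$ and $V\ket{e_y}=\chi_1$: prepare the other qubits controlled on $y$, and then flip $y$ if necessary.

Take $W\in SU(2)$ with $W\ket0=u_0\ket0+u_1\ket1$ and factor it as in Section~\ref{sec:qc}. Let $K$ be an oracle for a guard $\kappa_g$, with target $y$. Define
\[
R_g=V\,\Lambda(W_1)\,K\,\Lambda(W_2)\,K\,\Lambda(W_3)\,V^\dagger .
\]
The circuit $Q(D)$ prepares $\chi(\tau)$ for the default certificate $\tau$ of $D$. It then applies $R_g$ for every sum $g$, ancestors before descendants.

\section{Correctness}\label{sec:correct}
\begin{lemma}\label{lem:inplace}
For any choice of guards, $Q(D)$ computes $\psi(D)$. It makes two oracle calls per sum. Apart from these it has $O(ns)$ gates and no ancillas.
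\end{lemma}
\begin{proof}
The counts are immediate. To see what $R_g$ does, fix the qubits outside $\var(g)$ in a basis state, which fixes $\kappa_g$. If $\kappa_g=0$, then $R_g$ is the identity because $W_1W_2W_3=I$. If $\kappa_g=1$, then $K$ is $X$ on $y$, and $R_g$ is the two-level rotation $V\Lambda(W)V^\dagger$ on $\chi_0,\chi_1$.

Let $P$ be the set of sums processed so far. Let $C_P$ be the set of certificates of $D$ that take the default child at every sum outside $P$. Let $u_P(\tau)$ be the product of the normalized weights that $\tau$ uses at sums in $P$. We claim that the current state is
\[
\sum_{\tau\in C_P}u_P(\tau)\chi(\tau).
\]
This holds for $P=\varnothing$. Let $g$ be the next sum and let $\tau\in C_P$. Every basis state $\ket x$ occurring in $\chi(\tau)$ is a model of $D$ with $T(x)=\tau$.

Suppose $g\notin\tau$. If $g(x)\neq0$, then $\kappa_g(x)=0$. If $g(x)=0$, then the restriction of $\ket x$ to $\var(g)$ is orthogonal to $\chi_0$ and $\chi_1$. In both cases $R_g$ fixes $\ket x$, so it fixes $\chi(\tau)$.

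Suppose $g\in\tau$. No sum at or below $g$ is in $P$, so $\chi(\tau)$ has the factor $\chi_0$ on $\var(g)$. Moreover $\kappa_g(x)=1$ for every $x$ that occurs. Hence
\[
R_g\chi(\tau)=u_0\chi(\tau)+u_1\chi(\tau'),
\]
where $\tau'$ takes $c_1$ at $g$, takes defaults below $g$, and agrees with $\tau$ elsewhere. It is a certificate by Fact~\ref{fact:exchange}.

Each member of $C_{P\cup\{g\}}$ arises exactly once in this way, with the claimed coefficient. When $P$ contains all sums, the claim is \eqref{eq:state}.
\end{proof}

\section{Removing the ancillas}\label{sec:remove}
\begin{lemma}[Slicing]\label{lem:slice}
Let $\psi=\sum_\beta\alpha_\beta\ket\beta\varphi_\beta$ be an $n$-qubit state, where $\beta$ ranges over assignments to a set $B$ of $a+1$ qubits, $\alpha_\beta\geq0$, and the $\varphi_\beta$ are unit vectors. Suppose each $\varphi_\beta$ with $\alpha_\beta>0$ has a circuit $U_\beta$ with at most $t$ gates, $a$ clean ancillas and $m$ borrowed ancillas. Then $\psi$ has a circuit with $O(2^a(t+n))$ gates, no clean ancillas and $m$ borrowed ancillas. If the $U_\beta$ have error at most $\delta$, it has error $O(2^a\delta)$.
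\end{lemma}
\begin{proof}
Write $p_\beta=\ket\beta\varphi_\beta$, and fix $\gamma$ with $\alpha_\gamma>0$. First prepare $p_\gamma$: run $U_\gamma$ with qubits of $B$ as its clean ancillas, and then write $\gamma$ on $B$.

For each other $\beta$ with $\alpha_\beta>0$, choose $y\in B$ on which $\beta$ and $\gamma$ differ. Define a circuit $V_\beta$ as follows.
\begin{enumerate}
\item Controlled on $y=0$, run $U_\gamma$ with $B\setminus\{y\}$ as its clean ancillas, and write $\gamma$ on $B\setminus\{y\}$.
\item Controlled on $y=1$, do the same for $\beta$.
\item Flip $y$ if $\gamma_y=1$.
\end{enumerate}
Then $V_\beta\ket0=p_\gamma$ and $V_\beta\ket{e_y}=p_\beta$, and on these inputs any state of the borrowed qubits is returned. With $\Lambda$ taken over all $n$ qubits, $V_\beta\Lambda(W)V_\beta^\dagger$ is therefore a two-level rotation on $p_\gamma,p_\beta$, tensored with the identity on the borrowed qubits. In particular it fixes all other slices. What $U_\beta$ does when its ancillas are not clean is irrelevant.

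Choose $W$ to be the real rotation that moves amplitude $\alpha_\beta$ from $p_\gamma$ to $p_\beta$ and leaves a nonnegative amplitude on $p_\gamma$. After all $\beta$ have been treated, that amplitude is $\alpha_\gamma$. Each rotation has $O(t+n)$ gates.

For the error bound, write the rotation as $I+J(W-I)J^\dagger$, where $J$ is the isometry with columns $V_\beta\ket0$ and $V_\beta\ket{e_y}$. An error $\delta$ in the columns changes this operator by $O(\delta)$, and the errors of successive rotations add.
\end{proof}

\begin{corollary}\label{cor:guards}
Suppose that, however variables of $D$ are fixed, every sum of the resulting d-DNNF has a guard whose oracle uses at most $t$ gates and $a$ clean ancillas. Then $\psi(D)$ has an ancilla-free circuit of size $O(2^as(n+t))$. If the oracles have error at most $\delta$, the circuit has error $O(2^as\delta)$.
\end{corollary}
\begin{proof}
If $a+1\geq n$, use the generic circuit of size $O(2^n)$. Otherwise prepare each slice by Lemma~\ref{lem:inplace} and apply Lemma~\ref{lem:slice}.
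\end{proof}

\section{Complexity}\label{sec:complexity}
\subsection{Branching programs}
A \emph{branching program} is an acyclic graph with a start node, an accepting sink and a rejecting sink. Each inner node has a \emph{test}, which may be any Boolean function of $x$, and one outgoing edge for each outcome. The next lemma is a version of the reversible simulation of \cite{LMT}.

\begin{lemma}\label{lem:bp}
The function computed by a branching program with $N$ nodes has an oracle with $O(N^2\log N)$ gates and $O(N^2)$ calls to oracles for the tests. It uses $\lceil\log N\rceil+3$ clean ancillas besides those of the tests.
\end{lemma}
\begin{proof}
Assume the start node is not a sink. For fixed $x$, the edges selected by the tests form two trees, rooted at the sinks. Let $\pi_x$ be the product, in a fixed order of the inner nodes, of the transpositions that exchange a node with its selected successor. Since the edges form a forest, each transposition merges two cycles. The cycles of $\pi_x$ are thus the node sets of the two trees.

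Add new labels $z_1,\dots,z_N$, and let $\rho$ be the cycle $(\mathrm{accept}\ z_1\cdots z_N)$. Apply $\rho\pi_x$ to the start node $N$ times. If $x$ is rejected, the label stays in the rejecting tree. If $x$ is accepted, the label becomes $z_1$ at some step $k$ with $1\leq k<N$, and it ends at $z_{N-k+1}$.

Store the label in $\lceil\log N\rceil+1$ qubits, one of which marks the new labels. Copy that qubit to the target and undo the computation. One further ancilla holds the current test result, which is computed and uncomputed at each node. With one more, a controlled transposition of labels takes $O(\log N)$ gates. There are $O(N^2)$ transpositions in all.
\end{proof}

\subsection{Decision-DNNF and FBDD}
A guard need only be correct on models of $D$. It may therefore follow a single path and ignore the subcircuits beside it.

For a sum $g$, fix a model $z$ of $g$ and a variable $v\in\var(g)$. Let $x'$ be $x$ with its values on $\var(g)$ replaced by $z$. The \emph{walk towards $g$} starts at the output and accepts on reaching $g$. Before that, it moves
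\begin{itemize}
\item at a product, to the child whose variable set contains $v$;
\item at a decision gate, to the child selected by the decision variable in $x'$;
\item at any other sum, to the child $c$ with $c(x')\neq0$.
\end{itemize}
It rejects at a literal, or if there is no such child.

\begin{lemma}\label{lem:walk}
The walk towards $g$ computes a guard for $g$.
\end{lemma}
\begin{proof}
The result does not depend on the values of $x$ on $\var(g)$. Note that once the walk is at a gate $u$ with $u(x')\neq0$, it stays inside $T_u(x')$, and it accepts if and only if $g\in T_u(x')$.

Let $x$ be a common model of $D$ and $g$. If $g\in T(x)$, then by exchange $x'$ is a model of $D$ with $g\in T(x')$. So the walk accepts.

Conversely, suppose it accepts. Let $u$ be the first gate on the walk that is either $g$ or a sum that is not a decision gate. We claim that $x$ and $x'$ agree on every decision variable read before $u$. This is clear for variables outside $\var(g)$. For a variable in $\var(g)$, all models of the selected child agree on it. Every model of $g$ extends to a model of that child by Fact~\ref{fact:exchange}, so $x$ and $z$ agree on it too.

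It follows that the walk up to $u$ lies in $T(x)$. If $u=g$ we are done. Otherwise $u(x')\neq0$, since the walk did not reject at $u$, and so $g\in T_u(x')$. Replacing the subtree at $g$ by $T_g(x)$ gives a certificate of $u$ that $x$ satisfies. By uniqueness it is part of $T(x)$, so $g\in T(x)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:decision}]
In a decision-DNNF the walk is a branching program with $O(s)$ nodes whose tests are variables or constants. Lemma~\ref{lem:bp} gives $t=O(s^2\log s)$ and $2^a=O(s)$. Corollary~\ref{cor:guards} gives size $O(s^4\log s)$.

For an FBDD $F$, delete the edges of weight zero and then all nodes that lie on no path from root to sink. Read the diagram backwards: put $\Gamma_{\mathrm{root}}=1$ and
\[
\Gamma_v=\sum_{e\colon u\to v}w_e\,(\Gamma_u\cdot\ell_e),
\]
where $\ell_e$ is the literal of edge $e$ and factors $1$ are omitted. Then $\Gamma_{\mathrm{sink}}=F$. The products are decomposable because $F$ is read-once. The sums are deterministic because the path of $x$ enters $v$ by at most one edge.

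In the binary form of this d-DNNF, each sum $g$ collects some of the edges into one node. If $g(x)\neq0$, the path of $x$ uses one of them. If also $F(x)\neq0$, this puts $g$ in $T(x)$. So the constant $1$ is a guard for every sum, and Lemma~\ref{lem:inplace} alone gives size $O(n|F|)$.
\end{proof}

\subsection{Bounded Strahler number}
At a sum that is not a decision gate, the walk must evaluate a support. We do this by matrix inversion, following the approach of Apers and Edenhofer \cite{AE} to graphs with few paths. The number of ancillas must not grow as the error shrinks, since we pay for it exponentially.

Say that a circuit \emph{encodes} a matrix if that matrix is its top-left block. We use two consequences of singular value transformation.

\begin{fact}[{\cite[Corollary~18, Lemma~29, Theorem~41]{GSLW}}]\label{fact:qsvt}
Let a circuit $U$ on $r$ qubits encode a square matrix $A$, and let $0<\eta\leq\gamma\leq1/4$. With $O(\gamma^{-1}\log(1/\eta))$ uses of $U^{\pm1}$, $O(r)$ other gates per use and $O(1)$ more qubits, one can encode
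\begin{enumerate}
\item a matrix within $\eta$ of $\frac\gamma2A^{-1}$, if all singular values of $A$ are at least $\gamma$;
\item for scalar $A$, a scalar that is within $\eta$ of $1$ if $|A|\leq\gamma$ and within $\eta$ of $-1$ if $|A|\geq2\gamma$.
\end{enumerate}
The other gates do not depend on $A$.
\end{fact}

\begin{lemma}\label{lem:invert}
Let $F$ be a binary d-DNNF with at most $s$ gates and Strahler number at most $h$, where $s\geq2$. For $0<\delta\leq1/2$, its support has an oracle with error $\delta$, size $s^{O(h+1)}\log(1/\delta)$, and $O((h+1)\log s)$ clean ancillas.
\end{lemma}
\begin{proof}
Consider stacks of gates, starting with the stack that holds only the output. A move changes the top of the stack in one of three ways.
\begin{itemize}
\item A sum is replaced by either child.
\item A product is replaced by both children, with the one of smaller Strahler number on top. Ties are broken in a fixed way.
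\item A literal is popped, and the move is labelled with it.
\end{itemize}
By induction, processing a gate of Strahler number $k$ occupies at most $k+1$ cells. The reachable stacks thus form an acyclic graph with $2\leq N\leq(s+1)^{h+1}$ nodes and at most $2N$ edges. The gates on a stack have disjoint variable sets, which also avoid all literals popped earlier.

Let $A_x$ be the adjacency matrix of the moves that are unlabelled or whose label $x$ satisfies. These moves contain at most one path from any stack $\sigma$ to any stack $\sigma'$. Indeed, suppose there were two. Change $x$ on the variables of $\sigma'$ into a model of every gate on $\sigma'$. Both paths survive and extend to the empty stack. This gives two different choices of certificates for the gates on $\sigma$ under one assignment, contradicting uniqueness.

Hence $(I-A_x)^{-1}=\sum_kA_x^k$ has entries in $\{0,1\}$ and norm at most $N$. The entry counting paths from the initial stack to the empty stack is the support $f(x)$.

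The matrix $I-A_x$ is a sum of the identity and of one term $-\ell(x)\ket{\sigma'}\bra\sigma$ per move, where $\ell$ is its label or $1$. Such a term is encoded by raising a flag unless the register holds $\sigma$ and $\ell(x)=1$, and then applying $X$ gates and a sign. Pad the sum with zero terms to $L$ terms, where $L$ is the least power of two above $2N$. Selecting a term by a uniform superposition encodes $(I-A_x)/L$. This uses $\poly(N)$ gates and $O(\log N)$ qubits, and reads $x$ only through controls.

Apply Fact~\ref{fact:qsvt}(1) with $\gamma=\eta=1/(LN)\leq1/(8N)$, and select the relevant entry with $X$ gates. This encodes a scalar within $1/(8N)$ of $f(x)/(2N)$. Next apply part (2) with $\gamma=1/(8N)$ and $\eta=\min\{\gamma,\delta^2/2\}$. The resulting circuit maps $\ket0$ to within $\sqrt{2\eta}\leq\delta$ of $(-1)^{f(x)}\ket0$.

Control this circuit on the target and conjugate the target by a Hadamard gate. The result is block diagonal in $x$, so the error bound also holds for superpositions.
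\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:strahler}]
The walk is a branching program with $O(s)$ nodes. Its tests are constants, variables, and supports of d-DNNF of Strahler number at most $h$. Lemmas~\ref{lem:bp} and~\ref{lem:invert} give guard oracles with $O((h+1)\log s)$ clean ancillas, size $s^{O(h+1)}\log(1/\delta)$ and error $O(s^2\delta)$. Apply Corollary~\ref{cor:guards} with $\delta=\varepsilon/s^{c(h+1)}$ for a large enough constant $c$.
\end{proof}

\subsection{General d-DNNF}
For a gate $u$ of a binary d-DNNF $F$, define the \emph{context} $F/u$ in two steps. First, at every sum that is a proper ancestor of $u$, delete the wires to children that are neither $u$ nor ancestors of $u$. Exactly the certificates through $u$ remain. By decomposability, the variables of $u$ can now be reached only through $u$. Second, fix these variables to a model of $u$.

The result is a d-DNNF or a nonzero constant. It has lost all variables of $u$ and all gates at or below $u$. By Fact~\ref{fact:exchange},
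\begin{equation}\label{eq:context}
x\text{ satisfies a certificate of $F$ through }u\iff (F/u)(x)\neq0\text{ and }u(x)\neq0 .
\end{equation}
In particular, the support of $D/g$ is a guard for $g$.

The next lemma is the usual depth-reduction step \cite{Hyafil,VSBR}. We need it for the number of gates as well as for the number of variables.

\begin{lemma}\label{lem:halve}
Let $\mu$ denote either the number of variables or the number of gates of a subcircuit, and let $F$ be a binary d-DNNF with at most $s$ gates. For every $j\geq0$, the support of $F$ has a branching program with at most $(6s)^j$ inner nodes whose tests are supports of binary d-DNNF $F'$ with $\mu(F')\leq\max\{1,\mu(F)/2^j\}$.
\end{lemma}
\begin{proof}
Suppose $\mu(F)\geq2$. Call $u$ heavy if $\mu(u)>\mu(F)/2$, and light otherwise. The output is heavy and literals are light. So every certificate contains a heavy gate whose children in that certificate are light. By \eqref{eq:context}, and writing circuits for their supports, $F$ is the disjunction of the terms
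\begin{itemize}
\item $(F/u)\wedge a\wedge b$, for heavy products $u$ with light children $a,b$;
\item $(F/u)\wedge c$, for heavy sums $u$ and light children $c$ of $u$.
\end{itemize}
There are at most $2s$ terms. Each factor has at most $s$ gates and measure at most $\mu(F)/2$, since $\mu(F/u)\leq\mu(F)-\mu(u)$.

Omit constant factors and repeat for $j$ rounds, stopping at measure $1$. This gives an AND/OR formula with at most $(6s)^j$ leaves. Evaluating it from left to right is a branching program with one inner node per leaf.
\end{proof}

Once a test is small enough, it can borrow the qubits that it does not read. We use register programs in the style of \cite{BC,BCKLS}, arranged so that the number of borrowed qubits stays linear.

\begin{lemma}\label{lem:borrow}
The support of a binary d-DNNF with $s$ gates has an exact oracle with $\poly(s)$ gates, no clean ancillas and $3s$ borrowed ancillas.
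\end{lemma}
\begin{proof}
Work over $\mathbb F_2$, and let $v_g$ be the value of the support of $g$ at $x$. Then $v_g=v_av_b$ at a product and, by determinism, $v_g=v_a+v_b$ at a sum. Put $d(g)=|\var(g)|$, and name the children of each product so that $d(b)\leq d(a)$.

Define a matrix $A$ by $A_{g,a}=v_b$ for products, $A_{g,a}=A_{g,b}=1$ for sums, and zero elsewhere. Then $v=\ell+Av$, where $\ell$ holds the values of the literals. The matrix $A$ is nilpotent, and $d$ does not decrease from a child to its parent.

Group the gates into \emph{$j$-blocks} according to the interval $(k2^j,(k+1)2^j]$ containing $d(g)$. Let $A_j$ keep the entries of $A$ whose row and column lie in one $j$-block. Put $M_j=(I-A_j)^{-1}$ and $\Delta_j=A_j-A_{j-1}$. A path within a $j$-block crosses from its lower to its upper half at most once, so
\begin{equation}\label{eq:M}
M_j=M_{j-1}+M_{j-1}\Delta_jM_{j-1}.
\end{equation}
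The vector $v^{(j)}=M_j\ell$ equals $v$ on the gates with $d\leq2^j$ and is zero elsewhere. Let $\Delta'_j$ be the part of $\Delta_j$ in the first $j$-block. Applying \eqref{eq:M} to $\ell$ gives
\begin{equation}\label{eq:v}
v^{(j)}=v^{(j-1)}+M_{j-1}\Delta'_jv^{(j-1)}.
\end{equation}
An entry $v_b$ of $\Delta'_j$ has $d(b)\leq d(g)/2\leq2^{j-1}$, so it is a coordinate of $v^{(j-1)}$. An entry $v_b$ of $\Delta_j$ has $d(b)=d(g)-d(a)<2^j$, so it is a coordinate of $v^{(j)}$. The matrix $M_0$ does not depend on $x$, because products strictly increase $d$.

Split the borrowed qubits into three registers of $s$ bits. A \emph{program} for a vector $w$ performs $Y\gets Y+w$, and a program for a matrix $M$ performs $Y\gets Y+MX$. It must work for all initial contents and restore the registers other than $Y$. The roles $X,Y,Z$ may be assigned to the registers in any way.

Programs for sums are obtained by concatenation. A program for a product $M'M$ is
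\[
Y\gets Y+M'Z,\quad Z\gets Z+MX,\quad Y\gets Y+M'Z,\quad Z\gets Z+MX,
\]
and one for $M'w$ is the same with $w$ in place of $MX$. A matrix whose entries are constants or coordinates of $w$ has the form $C+L(w)$ with $L$ linear. The part $C$ needs only $CX$ gates. A program for $L(w)$, using Toffoli gates, is
\[
Y\gets Y+L(Z)X,\quad Z\gets Z+w,\quad Y\gets Y+L(Z)X,\quad Z\gets Z+w.
\]

The programs for $M_0$ and $v^{(0)}$ have $O(s^2)$ gates. By \eqref{eq:v} and then \eqref{eq:M}, those for $v^{(j)}$ and $M_j$ use $O(s)$ gates and a constant number of calls to those for $v^{(j-1)}$ and $M_{j-1}$. So $v=v^{(\lceil\log s\rceil)}$ has a program of size $\poly(s)$.

Run this program twice, and before each run add the output coordinate of $Y$ to the target. This adds the support to the target and restores $Y$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
In every slice we use contexts as guards. They have at most $s$ gates and $n$ variables.

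First let $\mu$ count variables and take $j=\lceil\log n\rceil$ in Lemma~\ref{lem:halve}. Every test then depends on at most one variable. Lemma~\ref{lem:bp} and Corollary~\ref{cor:guards} give an ancilla-free circuit of size $s^{O(\log n)}$.

Next let $\mu$ count gates, put $q=n+m$, and take $j=\lceil\log\lceil s/q\rceil\rceil+3$. Every test is a literal or has at most $q/8$ gates. Lemma~\ref{lem:bp} needs $a=O(j\log s)$ clean ancillas, and we fix one such $a$ for all guards in all slices. If $a+1>n/2$, the generic circuit has size $O(2^n)=s^{O(j)}$.

Otherwise fix $a+1$ variables. The qubits of a slice and the $m$ borrowed ancillas together number at least $q/2$. A test that is not a literal reads at most $q/8$ of them. Lemma~\ref{lem:borrow} evaluates it by borrowing at most $3q/8$ of the others. So each slice is prepared by Lemma~\ref{lem:inplace} with $s^{O(j)}$ gates, $a$ clean ancillas and $m$ borrowed ones. Lemma~\ref{lem:slice} removes the clean ancillas, leaving size $s^{O(j)}$.

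The smaller of the two bounds is $|D|^{O(1+\lambda)}$.
\end{proof}

\section{Related work}\label{sec:related}
\subsection{Weighted d-DNNF and FBDD}
The circuits of \cite{HLL} and \cite{TYM} have linear size and a linear number of clean ancillas. For weighted FBDD, Theorem~\ref{thm:decision} removes all ancillas at the price of a factor $n$ in size. For the larger languages our exponents are much higher, and \cite{HLL} remains the better method when qubits are plentiful.

Other decision-diagram methods, such as \cite{MDY}, use few ancillas but have size bounds that depend on the number of paths; see the comparison in \cite{HLL}. Jiang et al.\ \cite{Jiang} prepare states of layered, ordered decision diagrams by rotations that distribute amplitude over representatives of incoming paths. Our backward reading of an FBDD follows this idea and drops the variable order.

\subsection{Other related work}
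\subsubsection{State preparation}
If all products respect one variable order or one tree, the state is a matrix product state or a tree tensor network. It can then be generated by a sequence of isometries whose dimensions are polynomial in the bond dimension \cite{Schon,SDV}. This covers OBDD and structured d-DNNF. None of our theorems assumes such a structure.

Two-level rotations and Householder reflections are standard tools for preparing sparse states with few or no ancillas \cite{GH,MIC}. Lemma~\ref{lem:slice} applies them to entangled slices, using the fixed qubits much like the conditionally clean ancillas of \cite{KG}. Aaronson \cite{Aaronson} prepares states given by formulas of tensor products and orthogonal sums in polynomial size, using ancillas.

\subsubsection{Space-bounded computation}
The ingredients of Section~\ref{sec:complexity} have known sources: reversible simulation \cite{LMT}, depth reduction \cite{Hyafil,VSBR}, computation with uninitialized registers \cite{BC,BCKLS}, and matrix inversion in quantum logarithmic space \cite{TaShma,AE}. The stack construction in Lemma~\ref{lem:invert} is the one behind the quasi-polynomial translations of DNNF classes into branching programs \cite{BLRS,ACMS}. What we add is the reduction from ancilla-free state preparation to guards, and guards that are cheap enough for it.

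The reduction also locates the remaining difficulty. If the support of every d-DNNF $F$ had an oracle of polynomial size with $O(\log|F|)$ clean ancillas, Corollary~\ref{cor:guards} would give ancilla-free circuits of polynomial size for all weighted d-DNNF. We do not know whether such oracles exist.

\begin{thebibliography}{99}
\bibitem{Aaronson} S. Aaronson. Multilinear formulas and skepticism of quantum computing. STOC 2004.
\bibitem{ACMS} A. Amarilli, F. Capelli, M. Monet, P. Senellart. Connecting knowledge compilation classes and width parameters. \emph{Theory Comput. Syst.} 64, 2020.
\bibitem{AE} S. Apers, R. Edenhofer. Directed st-connectivity with few paths is in quantum logspace. CCC 2025.
\bibitem{Barenco} A. Barenco et al. Elementary gates for quantum computation. \emph{Phys. Rev. A} 52, 3457, 1995.
\bibitem{BLRS} P. Beame, J. Li, S. Roy, D. Suciu. Lower bounds for exact model counting and applications in probabilistic databases. UAI 2013.
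\bibitem{BC} M. Ben-Or, R. Cleve. Computing algebraic formulas using a constant number of registers. \emph{SIAM J. Comput.} 21, 1992.
\bibitem{BCKLS} H. Buhrman, R. Cleve, M. Kouck\'y, B. Loff, F. Speelman. Computing with a full memory: catalytic space. STOC 2014.
\bibitem{GSLW} A. Gily\'en, Y. Su, G. H. Low, N. Wiebe. Quantum singular value transformation and beyond. STOC 2019. Numbering as in arXiv:1806.01838.
\bibitem{GH} N. Gleinig, T. Hoefler. An efficient algorithm for sparse quantum state preparation. DAC 2021.
\bibitem{HLL} S. Hegeman, J. H. Lee, A. Laarman. Quantum state preparation for weighted d-DNNF. arXiv:2610.02094, 2026.
\bibitem{Hyafil} L. Hyafil. On the parallel evaluation of multivariate polynomials. \emph{SIAM J. Comput.} 8, 1979.
\bibitem{Jiang} Q. Jiang, X.-M. Zhang, D. Xiang, X. Yuan, L. Lu, J. Yin. Harnessing problem structure for end-to-end quantum speed-ups. arXiv:2609.40105, 2026.
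\bibitem{KG} T. Khattar, C. Gidney. Rise of conditionally clean ancillae for efficient quantum circuit constructions. \emph{Quantum} 9, 2025.
\bibitem{LMT} K.-J. Lange, P. McKenzie, A. Tapp. Reversible space equals deterministic space. \emph{J. Comput. Syst. Sci.} 60, 2000.
\bibitem{MIC} E. Malvetti, R. Iten, R. Colbeck. Quantum circuits for sparse isometries. \emph{Quantum} 5, 412, 2021.
\bibitem{MVBS} M. M\"ott\"onen, J. Vartiainen, V. Bergholm, M. Salomaa. Transformation of quantum states using uniformly controlled rotations. \emph{Quantum Inf. Comput.} 5, 2005.
\bibitem{MDY} F. Mozafari, G. De Micheli, Y. Yang. Efficient deterministic preparation of quantum states using decision diagrams. \emph{Phys. Rev. A} 106, 022617, 2022.
\bibitem{Schon} C. Sch\"on, E. Solano, F. Verstraete, J. I. Cirac, M. M. Wolf. Sequential generation of entangled multiqubit states. \emph{Phys. Rev. Lett.} 95, 110503, 2005.
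\bibitem{SDV} Y.-Y. Shi, L.-M. Duan, G. Vidal. Classical simulation of quantum many-body systems with a tree tensor network. \emph{Phys. Rev. A} 74, 022320, 2006.
\bibitem{TaShma} A. Ta-Shma. Inverting well conditioned matrices in quantum logspace. STOC 2013.
\bibitem{TYM} Y. Tanaka, H. Yamasaki, M. Murao. Quantum state preparation via free binary decision diagram. arXiv:2407.01671.
\bibitem{VSBR} L. Valiant, S. Skyum, S. Berkowitz, C. Rackoff. Fast parallel computation of polynomials using few processors. \emph{SIAM J. Comput.} 12, 1983.
\end{thebibliography}

\appendix
\section{Binary form and fixing variables}\label{app:binary}
To make $D$ binary, replace each larger sum by a chain of partial sums. Replace each larger product by a chain that multiplies the children in order of decreasing Strahler number. Bypass unary gates, moving their scalars up through products to the nearest sum wires or to the output. A scalar at the output changes the state by a phase, which one single-qubit gate supplies. Determinism and decomposability are preserved, decision gates remain decision gates, and no new gate has a larger Strahler number than the gate it came from.

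To fix variables, substitute their values and delete every gate that computes zero. By determinism, a sum with a nonzero constant child then has no other child. A constant child of a product is a scalar and is moved up as before. Bypass the unary gates and discard the unreachable ones.

No gates are added and no Strahler number increases. A decision gate on a fixed variable loses a child and disappears. Every other decision gate that keeps both children is still a decision gate. If the whole circuit becomes a nonzero constant, its state is a phase times $\ket{+\cdots+}$.

\end{document}
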